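\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LS}{\mathcal{L}_{\mathcal{S}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fh}{\widehat{f}}

\begin{document}

\title{\Large\textbf{Multi-Layer Kernel Machines: A Short and Elementary Proof of the Convergence Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-layer kernel machine composes several random Fourier feature models. The main theorem of Dai and Zhong (2024) gives a convergence rate for least squares over such machines when the regression function is a composition of functions from reproducing kernel Hilbert spaces. We give a self-contained proof in three steps: a variance calculation, a Taylor expansion of the cosine, and an exponential moment bound over a finite set. No integral operators or Rademacher complexities are needed. The resulting bound holds in expectation and is sharper than the original. The same steps give the rate for Mat\'ern kernels of order $\nu\ne1$, which the original hypotheses exclude. The printed statement needs two corrections, and we prove that both are necessary: the weight bounds must refer to unnormalized features, and the limiting rate $1/n$ must be excluded.
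\end{abstract}

\section{Introduction}

Suppose that we observe independent copies $(x_1,y_1),\ldots,(x_n,y_n)$ of a pair $(X,Y)$, where $X$ takes values in a compact set $\cX\subset\Rr^{d}$ and
\begin{equation}\label{eq:model}
Y=f^*(X)+\epsilon,\qquad \E[\epsilon\mid X]=0.
\end{equation}
If the unknown function $f^*$ lies in a reproducing kernel Hilbert space (RKHS), it can be estimated by linear regression on random Fourier features \citep{RR07}. \citet{RuRo17} determined numbers of features that suffice to match the accuracy of kernel ridge regression.

\citet{DZ24} proposed the multi-layer kernel machine (MLKM) for targets of the form $f^*=f_L\circ\cdots\circ f_1$, where $f_l$ lies in an RKHS with input dimension $d_l$ and smoothness index $q_l$. Their Theorem~1 assumes sub-Gaussian spectral densities, bounded norms and bounded loss. It asserts that least squares with $D_l\simeq n^{a_l}\log n$ features in layer $l$ has excess risk $O_p(n^{-\Delta})$, where
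\begin{equation}\label{eq:Delta}
a_l=\frac{2q_l}{2q_l+d_l},\qquad
\Delta=\min_{1\le l\le L}\ a_l\prod_{t=l+1}^L(q_t\wedge1).
\end{equation}
The proof outlined in their Section~3.2 combines McDiarmid's inequality, the generalization theory of \citet{RuRo17}, and localized Rademacher complexity. The second of these tools itself rests on concentration inequalities for random operators. Our comparison is with that outline, as we have not seen their supplementary appendix. We know of no other proof.

This paper proves the rate without those tools. The main observation is that a wide layer is a small function class. With high probability, all sampled frequencies are at most $\log n$. On a bounded cube, every feature is then very close to a polynomial of degree $O(\log n)$, and so is every bounded combination of features. The generalization error is therefore a power of $\log n$ divided by $n$, even for very wide layers. With nothing left to balance, the plain Monte Carlo error $1/D_l$ is good enough for the approximation step. The proof uses the two corrections announced in the abstract. They are explained in Sections~\ref{sec:weights} and~\ref{sec:endpoint}, where we show that the statement is false without them.

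Each technique we use has a history. Approximation by sampling an integral representation is Maurey's argument, as used by \citet{Ba93} and \citet{RR08}. It was applied layer by layer by \citet{Lee17} and \citet{SGT18}. Entropy bounds from Taylor polynomials go back to \citet{KT59}, and \citet{VZ09} derived them for RKHS balls whose spectral measure has exponential tails. Taylor approximation of low-frequency random features also appears in \citet{MY26}. The oracle inequality in our last step is of a standard type \citep{Ba91,GKKW02,SH20}, and the propagation of H\"older exponents through a composition follows \citet{SH20}. The closest analysis in overall plan is that of \citet{Su17}, who approximates each layer of a deep network through an RKHS and then covers the finite model. His bound uses local Rademacher complexity and grows with the number of weights. Counting weights here would cost at least $n^{a_l-1}$, which exceeds $n^{-a_l}$ once $a_l>1/2$. Our contribution is to count polynomial coefficients of the sampled layers instead, which leaves only elementary steps.

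Section~\ref{sec:mlkm} describes the machines. Section~\ref{sec:est} states the results and outlines the argument, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:main} contains the entire proof of the main theorem. Appendices~\ref{app:tails} and~\ref{app:endpoint} prove two complements, which that proof does not use.

\section{Multi-Layer Kernel Machines}\label{sec:mlkm}

\subsection{Random features and layers}

Fix a depth $L$ and dimensions $d_1=d,d_2,\ldots,d_L$, and put $d_{L+1}=1$. Layer $l$ has a shift-invariant kernel
\[
K_l(u-u')=\int_{\Rr^{d_l}}\cos\big(\omega^\top(u-u')\big)\,p_l(\omega)\,d\omega,
\]
where $p_l$ is a probability density. Let $\theta=(\omega,b)$, with $\omega\sim p_l$ and an independent phase $b$ uniform on $[0,2\pi]$. Put $z_\theta(u)=\sqrt2\cos(\omega^\top u+b)$. Averaging over $b$ shows that
\begin{equation}\label{eq:feature}
\E[z_\theta(u)z_\theta(u')]=K_l(u-u').
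\end{equation}
Draw copies $\theta_{lk}=(\omega_{lk},b_{lk})$, $k=1,\ldots,D_l$, independently of each other, of the other layers, and of the data. Write $z_l=(z_{\theta_{l1}},\ldots,z_{\theta_{lD_l}})^\top$ and $\phi_l=z_l/\sqrt{D_l}$. An MLKM is a function
\begin{equation}\label{eq:machine}
f=g_L\circ\cdots\circ g_1,\qquad g_l=W_l\phi_l=V_lz_l,\qquad
V_l=W_l/\sqrt{D_l}\in\Rr^{d_{l+1}\times D_l}.
\end{equation}
The matrices have $d_{l+1}$ rows because $\phi_{l+1}$ is a function on $\Rr^{d_{l+1}}$.\footnote{Section~2.1 of \citet{DZ24} gives $W_l$ the size $D_{l+1}\times D_l$. If this is taken to mean $d_{l+1}=D_{l+1}$, with $L\ge2$ and $q_L<\infty$, then $d_L\gtrsim\log n$. Hence $n^{-\Delta}$ stays bounded away from zero, and the claimed rate follows from bounded loss alone.}

\subsection{Weight constraints}\label{sec:weights}

For a matrix, $\|\cdot\|_1$ denotes the largest absolute column sum and $\|\cdot\|_\infty$ the largest absolute row sum. Given $B>0$, call the layer $g_l$ \emph{admissible} if
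\begin{equation}\label{eq:weights}
\|V_l\|_1\le B\quad\text{and}\quad\|V_l\|_\infty\le B.
\end{equation}
Let $\cM$ be the class of machines \eqref{eq:machine} with admissible layers.

Dai and Zhong print these bounds for $W_l$, and placing them on $V_l$ is the first correction. To see that it is necessary, note that every machine satisfies
\[
\sup_x|f(x)|\le\sqrt{2/D_L}\ \|W_L\|_\infty.
\]
Under a fixed bound on $\|W_L\|_\infty$, or any bound of order $o(\sqrt{D_L})$, the whole class shrinks uniformly to zero. No nonzero target can then be estimated consistently. Thus \eqref{eq:weights} allows the output weights the smallest order of magnitude for which the theorem can hold.

\section{Statistical Estimation}\label{sec:est}

\subsection{Definitions}

Let $\cH_l$ be the RKHS of $K_l$ on a compact set $\mathfrak D_l\subset\Rr^{d_l}$, with $\mathfrak D_1=\cX$, and put $\mathfrak D_{L+1}=\Rr$. Throughout, we assume \eqref{eq:model} and the following conditions of \citet{DZ24}.
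\begin{itemize}
\item The target is $f^*=f_L\circ\cdots\circ f_1$, where $f_l:\mathfrak D_l\to\mathfrak D_{l+1}$ and each coordinate $f_{lj}$ satisfies $\|f_{lj}\|_{\cH_l}\le B$.
\item The loss is bounded: $[Y-f(X)]^2\le\kappa$ for $f\in\cM$. We use only the case $f=0$.
\end{itemize}
The population loss, empirical loss and excess risk are
\begin{gather*}
\cL(f)=\E[Y-f(X)]^2,\qquad \LS(f)=\frac1n\sum_{i=1}^n[y_i-f(x_i)]^2,\\
\cR(f)=\cL(f)-\cL(f^*)=\E[f(X)-f^*(X)]^2.
\end{gather*}
The estimator $\fh$ is any measurable minimizer of $\LS$ over $\cM$. The expectation $\E\cR(\fh)$ is over both the data and the features.

The density $p_l$ is \emph{sub-Gaussian} if $\Pp(\|\omega\|_1>t)\le2e^{-t^2/\tau^2}$ for some $\tau>0$ and all $t>0$. In \eqref{eq:Delta} we allow $q_l\in(0,\infty]$, with $a_l=1$ when $q_l=\infty$. The symbol $\simeq$ means that the ratio of the two sides lies between positive constants. We take $n\ge3$. The letter $C$ denotes a constant, possibly different at each occurrence, that does not depend on $n$, the sampled features, $f^*$, or the law of $(X,Y)$. It depends on the widths $D_l$ only through the constants in $\simeq$.

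\subsection{Convergence rates of estimation}

The second assertion below is Theorem~1 of \citet{DZ24}, with the two corrections.

\begin{theorem}\label{thm:main}
Let $p_1,\ldots,p_L$ be sub-Gaussian. For all widths $1\le D_l\le n^2$,
\begin{equation}\label{eq:main}
\E\cR(\fh)\le C\sum_{l=1}^L\left\{\frac1{D_l}+\frac{(\log n)^{d_l+1}}{n}\right\}.
\end{equation}
In particular, if $D_l\simeq n^{a_l}\log n$ for all $l$ and at least one $q_l$ is finite, then
\[
\cR(\fh)=O_p(n^{-\Delta}).
\]
\end{theorem}

Three comments are in order. First, \eqref{eq:main} is stronger than the original conclusion. At the prescribed widths it gives $\E\cR(\fh)\le Cn^{-\min_la_l}/\log n$, uniformly in $f^*$ and without the product in \eqref{eq:Delta}. No separate H\"older assumption is needed, since a sub-Gaussian spectral density already makes the kernel smooth.

Second, other readings of the matrix norms are covered as well. If the two norms in \eqref{eq:weights} are applied to each row as a vector, the column constraint disappears and the proof only gets shorter. If they are entrywise norms, and $\|f_l\|_{\cH_l}$ correspondingly means $\sum_j\|f_{lj}\|_{\cH_l}$, the proof of Lemma~\ref{lem:approx} uses the sum of all absolute entries in place of the row sums. Nothing else changes.

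Third, we outline the proof. For fixed features, let $N$ be the smallest size of a subset of $\cM$ that approximates every member of $\cM$ within $1/n$, uniformly on $\cX$. We call such a subset a \emph{net}. Lemma~\ref{lem:oracle} shows that
\[
\E[\cR(\fh)\mid\text{features}]\le
\underbrace{2\inf_{f\in\cM}\cR(f)}_{\text{approximation error}}
+\underbrace{C(1+\log N)/n}_{\text{generalization error}}.
\]
Lemma~\ref{lem:approx} bounds the mean of the first term by $C\sum_l1/D_l$, using the variance of a sample average. Lemma~\ref{lem:cover} bounds $\log N$ by $C\sum_l(\log n)^{d_l+1}$ when no frequency exceeds $\log n$, using Taylor's formula.

\subsection{Extension to Mat\'ern kernels}

Mat\'ern kernels are among the examples of \citet{DZ24}, but their spectral densities are not sub-Gaussian. The same three lemmas handle them. The few features with large frequencies are left unexpanded, at the cost of one dimension each.

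\begin{theorem}\label{thm:tails}
Let $q_1,\ldots,q_L$ be finite. Suppose that there is a constant $A$ such that, for all $l$, $t>0$ and $u\in\Rr^{d_l}$,
\begin{equation}\label{eq:tails}
\Pp(\|\omega_{l1}\|_1>t)\le At^{-2q_l},\qquad
1-K_l(u)\le A\|u\|_\infty^{2(q_l\wedge1)}.
\end{equation}
If $D_l\simeq n^{a_l}\log n$ for all $l$, then $\E\cR(\fh)\le Cn^{-\Delta}$.
\end{theorem}

A Mat\'ern kernel of order $\nu\ne1$ satisfies \eqref{eq:tails} with $q_l=\nu$, as we check in Appendix~\ref{app:tails}. For $\nu=1$, any $q_l<1$ is allowed.

\subsection{The case of infinite smoothness}\label{sec:endpoint}

Dai and Zhong assign the index $q=\infty$ to the Gaussian kernel. If every $q_l$ is infinite, then \eqref{eq:Delta} gives $\Delta=1$, whereas \eqref{eq:main} gives $1/n$ times a power of $\log n$. Excluding this case is the second correction. The rate $1/n$ is false even for one layer and a zero target.

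\begin{proposition}\label{prop:endpoint}
Let $L=d=1$, let $K_1$ be Gaussian, and let $D_1\simeq n\log n$. Let $X$ be uniform on $[0,1]$ and $Y$ an independent uniform random sign, so that $f^*=0$. Then $n\cR(\fh)\to\infty$ in probability.
\end{proposition}

\section{Conclusion}\label{sec:conc}

The convergence rate of the MLKM follows from two facts. A layer with $D_l$ features approximates an RKHS function with mean squared error $O(1/D_l)$, and all its admissible coordinates lie near one low-dimensional space. This gives an elementary proof of the corrected theorem of Dai and Zhong, a sharper bound, and an extension to Mat\'ern kernels. Like their theorem, these results concern an exact minimizer of the empirical loss, and they do not address its computation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $R=\max\{1,\sqrt2B,\sqrt\kappa,\sup_{x\in\cX}\|x\|_\infty\}$. Then $Y$, $f^*$ and every coordinate of an admissible layer are bounded in absolute value by $R$. In particular, $\cR(f)\le4R^2$ on $\cM$.

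The lemmas have parameters so that they also serve for Theorem~\ref{thm:tails}. For Theorem~\ref{thm:main}, the reader may set $\alpha_l=c=1$, $t_l=\log n$ and $J_l=0$.

\begin{lemma}[Approximation]\label{lem:approx}
Suppose that $1-K_l(u)\le A\|u\|_\infty^{2\alpha_l}$ for all $l$ and $u$, where $0<\alpha_l\le1$. Then
\[
\E\inf_{f\in\cM}\cR(f)\le C\sum_{l=1}^LD_l^{-\prod_{t>l}\alpha_t}.
\]
\end{lemma}

\begin{proof}
Fix $l$. By \eqref{eq:feature}, the map sending $K_l(\cdot-u)$ to the function $\theta\mapsto z_\theta(u)$, for $u\in\mathfrak D_l$, preserves inner products. It therefore extends to a linear isometry from $\cH_l$ into $L^2$ of the law of $\theta$. Let $\beta_j$ be the image of $f_{lj}$. The reproducing property gives
\[
f_{lj}(u)=\E[\beta_j(\theta)z_\theta(u)],\qquad \E\beta_j(\theta)^2\le B^2.
\]
Use this formula to extend $f_l$ to all of $\Rr^{d_l}$. By Cauchy--Schwarz and \eqref{eq:feature},
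\begin{equation}\label{eq:holder}
\|f_l(u)-f_l(u')\|_\infty^2\le2B^2[1-K_l(u-u')]\le C\|u-u'\|_\infty^{2\alpha_l}.
\end{equation}

Let $V$ have entries $V_{jk}=\beta_j(\theta_{lk})/D_l$. The $j$th coordinate of $Vz_l(u)$ is a sample average with mean $f_{lj}(u)$ and variance at most $2B^2/D_l$. To make the layer admissible, shrink it:
\[
g_l=\frac{Vz_l}{1+s},\qquad 1+s=\max\{1,\ \|V\|_1/B,\ \|V\|_\infty/B\}.
\]
Each absolute row sum of $V$ has mean at most $B$ and variance at most $B^2/D_l$. Also, $\E\|V\|_1^2\le d_{l+1}\sum_{j,k}\E V_{jk}^2\le C/D_l$. Hence $\E s^2\le C/D_l$. Since $\|Vz_l(u)-g_l(u)\|_\infty=s\|g_l(u)\|_\infty\le Rs$, we obtain
\begin{equation}\label{eq:onelayer}
\E\|g_l(u)-f_l(u)\|_\infty^2\le C/D_l\qquad\text{for every }u\in\Rr^{d_l}.
\end{equation}

Now compose the layers. Starting from $U_0=U_0^*=X$, put $U_l=g_l(U_{l-1})$, $U_l^*=f_l(U_{l-1}^*)$ and $e_l=\E\|U_l-U_l^*\|_\infty^2$. Then
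\[
U_l-U_l^*=(g_l-f_l)(U_{l-1})+[f_l(U_{l-1})-f_l(U_{l-1}^*)].
\]
The layer $g_l$ depends only on its own features, so it is independent of $U_{l-1}$, and \eqref{eq:onelayer} applies to the first term. For the second term use \eqref{eq:holder} and Jensen's inequality. This gives
\[
e_l\le C\big(D_l^{-1}+e_{l-1}^{\alpha_l}\big),\qquad e_0=0.
\]
Iterating, with $(x+y)^\alpha\le x^\alpha+y^\alpha$, bounds $e_L=\E\cR(g_L\circ\cdots\circ g_1)$ as claimed.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Fix a constant $c\ge1$ and features with $\|\omega_{lk}\|_1\le n^c$ for all $l,k$. Let $t_l\ge\log n$, and let $J_l$ be the number of indices $k$ with $\|\omega_{lk}\|_1>t_l$. Then
\[
\log N\le C\log n\sum_{l=1}^L\big(t_l^{d_l}+J_l\big).
\]
\end{lemma}

\begin{proof}
In a machine from $\cM$, the input of layer $l$ lies in $Q_l=[-R,R]^{d_l}$, and every layer is Lipschitz for $\|\cdot\|_\infty$ with constant $\Lambda=Rn^c$. Put $\delta=1/(4Ln\Lambda^{L-1})$, so that $\log(R/\delta)\le C\log n$.

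Fix $l$ and let $m=\lceil e^2Rt_l+\log(R/\delta)\rceil\le Ct_l$. If $\|\omega\|_1\le t_l$, then on $Q_l$ the function $\cos(\omega^\top u+b)$ differs from its Taylor polynomial of degree $m-1$ at the origin by at most
\[
\frac{(Rt_l)^m}{m!}\le\Big(\frac{eRt_l}{m}\Big)^m\le e^{-m}\le\frac{\delta}{R}.
\]
Let $S_l$ be the space of functions on $Q_l$ spanned by the polynomials of degree less than $m$ and the $J_l$ remaining features, with the supremum norm. Then $\dim S_l\le m^{d_l}+J_l$. Since absolute row sums are at most $B$ and $\sqrt2B\le R$, each coordinate of an admissible layer is within $\delta$ of an element of $S_l$. That element has norm at most $2R$.

A maximal $\delta$-separated subset of the ball of radius $2R$ in $S_l$ has at most $(1+4R/\delta)^{\dim S_l}$ points, by comparison of volumes. Label each admissible coordinate with such a point within distance $2\delta$. If two machines have the same labels throughout, their $l$th layers differ by at most $4\delta$ on $Q_l$. Their outputs then differ by at most
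\[
4\delta(1+\Lambda+\cdots+\Lambda^{L-1})\le1/n.
\]
Choosing one machine for each list of labels that occurs gives a net. Hence $\log N\le\log(1+4R/\delta)\sum_ld_{l+1}\dim S_l$.
\end{proof}

\begin{lemma}[Least squares]\label{lem:oracle}
For fixed features, with the expectation taken over the data,
\[
\E\cR(\fh)\le2\inf_{f\in\cM}\cR(f)+\frac{64R^2\log N+12R}{n}.
\]
\end{lemma}

\begin{proof}
For $|y|\le R$, the function $v\mapsto(y-v)^2$ is $4R$-Lipschitz on $[-R,R]$. So for $f\in\cM$, the variable $Z=[Y-f(X)]^2-[Y-f^*(X)]^2$ satisfies
\[
\E Z=\cR(f),\qquad \E Z^2\le16R^2\cR(f),\qquad |Z|\le8R^2.
\]
Take $\lambda=1/(32R^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\E e^{-\lambda Z}\le1-\lambda\cR(f)/2\le e^{-\lambda\cR(f)/2}$. By independence of the observations,
\[
\E e^{n\lambda G(f)/2}\le1,\qquad\text{where }G(f)=\cR(f)-2[\LS(f)-\LS(f^*)].
\]
Sum this over a net of size $N$ and apply Jensen's inequality. The maximum of $G$ over the net then has mean at most $2\log N/(n\lambda)$. As $G$ is $12R$-Lipschitz in the supremum norm, $\E G(\fh)\le(64R^2\log N+12R)/n$. Finally, for any fixed $f\in\cM$, the inequality $\LS(\fh)\le\LS(f)$ gives
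\[
\cR(\fh)\le G(\fh)+2[\LS(f)-\LS(f^*)].
\]
The last term has mean $2\cR(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $1-K_l(u)\le\frac12\E\|\omega_{l1}\|_1^2\,\|u\|_\infty^2$. Lemma~\ref{lem:approx}, with $\alpha_l=1$, therefore gives $\E\inf_{\cM}\cR\le C\sum_l1/D_l$.

The event that some $\|\omega_{lk}\|_1$ exceeds $\log n$ has probability at most $2Ln^2e^{-(\log n)^2/\tau^2}\le C/n$, where $\tau$ is chosen to serve all layers. It contributes at most $C/n$ to $\E\cR(\fh)$. Off this event, Lemma~\ref{lem:cover} with $c=1$, $t_l=\log n$ and $J_l=0$ gives $\log N\le C\sum_l(\log n)^{d_l+1}$. Averaging Lemma~\ref{lem:oracle} over these features proves \eqref{eq:main}.

If $D_l\simeq n^{a_l}\log n$, then $D_l\le n^2$ for large $n$, and $1/D_l\le Cn^{-\Delta}$ because $a_l\ge\Delta$. If some $q_l$ is finite, then $\Delta<1$, so $(\log n)^{d_l+1}/n\le Cn^{-\Delta}$ for every $l$. Markov's inequality finishes the proof.
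\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

Since the risk is bounded, we may assume that $n$ is large, so that $D_l\le n^2$. Lemma~\ref{lem:approx}, with $\alpha_l=q_l\wedge1$, gives $\E\inf_{\cM}\cR\le Cn^{-\Delta}$.

Choose $c\ge1$ with $2cq_l\ge3$ for all $l$. The event that some $\|\omega_{lk}\|_1$ exceeds $n^c$ has probability at most $LA/n$, and contributes at most $C/n$. Off this event, apply Lemma~\ref{lem:cover} with $t_l=n^{a_l/(2q_l+d_l)}\log n$. Here
\[
t_l^{d_l}=n^{a_l(1-a_l)}(\log n)^{d_l},\qquad
\E J_l\le AD_lt_l^{-2q_l}\le Cn^{a_l(1-a_l)}\log n.
\]
Since $a(1-a)-1=-a-(1-a)^2$, Lemma~\ref{lem:oracle} yields
\[
\E\cR(\fh)\le Cn^{-\Delta}+C\sum_{l=1}^Ln^{-a_l-(1-a_l)^2}(\log n)^{d_l+1}.
\]
This is at most $Cn^{-\Delta}$ because $\Delta\le a_l<1$.\qed

\medskip
We now check \eqref{eq:tails} for a Mat\'ern kernel of order $\nu$. Its spectral density is proportional to $(\gamma+\|\omega\|_2^2)^{-\nu-d_l/2}$ for some $\gamma>0$. Integration in polar coordinates gives the tail bound for every $0<q_l\le\nu$. If $\nu>1$, then $\E\|\omega\|_1^2<\infty$, which gives the second bound with $q_l=\nu$. If $q_l<1$, then $1-\cos x\le2(x^2\wedge1)$ and the tail bound give
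\[
1-K_l(u)\le2\int_0^1\Pp\big(\|\omega\|_1\|u\|_\infty>\sqrt s\,\big)\,ds
\le\frac{2A}{1-q_l}\|u\|_\infty^{2q_l}.
\]
It remains only to enlarge $A$.

\section{Proof of Proposition~\ref{prop:endpoint}}\label{app:endpoint}

We may take the features from a single independent sequence $\theta_1,\theta_2,\ldots$, using the first $D_1$ terms. Put $h_j=Bz_{\theta_j}$. Write $P_n$ and $P$ for the empirical and population averages over $(X,Y)$, so that $\cR(f)=Pf^2$. By \eqref{eq:main} and its proof, $P\fh^{\,2}=O_p(n^{-1}\log^2n)$, and $\log N\le C\log^2n$ with probability tending to one.

Bernstein's inequality states that if $|\xi|\le M$ and $t>0$, then
\[
|(P_n-P)\xi|\le\sqrt{2tP\xi^2/n}+2Mt/n
\]
with probability at least $1-2e^{-t}$. Fix $j$, and let $w$ be $Y$ or $h_j(X)$. Conditionally on the features, apply the inequality with $t=\log(nN)$ to $\xi=wf$ for every $f$ in a net of size $N$. A union bound, followed by passing to the net point nearest to $\fh$, gives
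\begin{equation}\label{eq:equi}
(P_n-P)(w\fh)=O_p(n^{-1}\log^2n)=o_p(n^{-1/2}).
\end{equation}

For $L=1$ the class $\cM$ is convex, and it contains $\pm h_j$ once $D_1\ge j$. Minimality of $\fh$ thus gives $P_n[(Y-\fh)(\pm h_j-\fh)]\le0$. As $P(Y\fh)=0$, it follows that
\[
\big|P_n[(Y-\fh)h_j]\big|\le P_n[(Y-\fh)\fh]\le(P_n-P)(Y\fh).
\]
Together with \eqref{eq:equi}, this shows that $\sqrt n\,P(h_j\fh)=\sqrt n\,P_n(Yh_j)+o_p(1)$.

Fix $k$. Almost surely the frequencies of $h_1,\ldots,h_k$ have distinct nonzero absolute values, so these functions are linearly independent in $L^2[0,1]$. Orthonormalize them to obtain $v_1,\ldots,v_k$. The coefficients do not depend on $n$, so the last relation also holds for each $v_j$. By Bessel's inequality,
\[
n\cR(\fh)\ge\sum_{j=1}^k\big[\sqrt n\,P(v_j\fh)\big]^2
=\sum_{j=1}^k\big[\sqrt n\,P_n(Yv_j)+o_p(1)\big]^2.
\]
By the central limit theorem, applied conditionally on the features, the right side converges in distribution to $\chi^2_k$. Hence $\limsup_n\Pp(n\cR(\fh)\le T)\le\Pp(\chi_k^2\le T)$ for every $T$. Letting $k\to\infty$ completes the proof.\qed

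\end{document}
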